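# On the Growth Rate of the Amount of Nonconstructivity in Learning Short Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Freivalds and Zeugmann measure the difficulty of a learning problem by the growth of a recursive function bounding the length of the help-words that a strategy needs. We ask whether the least sufficient length has a growth rate at all, and whether recursive bounds can describe it.

Both answers are negative for a basic problem. Fix any Kolmogorov numbering, and let $A_s(n)$ be the number of help bits needed to finitely identify every recursive function having an index at most $n$ by a program at most $s$ bits longer than its shortest one. We prove that the upper limit of $A_s(n)/n$ is $\Theta(2^{-s})$, and that no recursive bound does better, even infinitely often. The lower limit, however, is $\Theta\bigl(2^{-s}M(s)\log(1/M(s))\bigr)$, where $M$ is the universal semimeasure whose partial sums are enumerable from below relative to $\emptyset''$. Hence $A_s(n)/n$ diverges for all large $s$. We also determine the trade-off between help and program length for every nondecreasing recursive overhead, both for finite identification and for learning in the limit.

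**Keywords:** inductive inference, nonconstructivity, advice, nearly minimal programs, Kolmogorov numberings, universal semimeasures

## 1. Introduction

Advice of bounded length has long been used to quantify how far a problem is from being algorithmically solvable. The idea appears in the work of Bārzdiņš [1] on recursively enumerable sets and of Karp and Lipton [10] on nonuniform complexity.

Freivalds and Zeugmann [7] carried it over to Gold's [8] model of learning. A strategy receives, besides the values of the target function, one help-word that has to serve all recursive functions among $\varphi_0,\dots,\varphi_n$. They showed that $2\log n$ bits suffice to learn minimal programs in the limit and that $n+1$ bits suffice to learn them finitely. They left open whether these bounds can be improved. Jain, Stephan and Zeugmann [9] later obtained matching upper and lower bounds for several types of language learning.

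In [7] the amount of nonconstructivity is expressed by the growth of a *recursive* function $d$ bounding the length of the help-words. So the help-word may be nonconstructive, but the bound on its length may not. One may then wonder whether the true amount has a growth rate, and whether a recursive $d$ can follow it. If the amount grows more slowly than every unbounded nondecreasing recursive function, recursive bounds fail for a trivial reason. For amounts of ordinary size, such as linear ones, the question does not seem to have been asked.

We study it for the finite identification of programs that are at most $s$ bits longer than necessary. Nearly minimal programs were considered without advice by Freivalds [4] and Chen [3], among others. The closest earlier results with additional information are those of Freivalds, Botuscharov and Wiehagen [5] and of Freivalds, Tervits, Wiehagen and Smith [6]. There the strategy is given an upper bound on the minimal index, and its output is compared with *that bound*. Here the output is compared with the shortest program of the individual target, although all targets share one help-word.

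Let $A_s(n)$ be the least sufficient length of a help-word. For every Kolmogorov numbering we prove that

$$
\limsup_{n\to\infty}\frac{A_s(n)}{n}=\Theta(2^{-s}),\qquad
\liminf_{n\to\infty}\frac{A_s(n)}{n}=\Theta\Bigl(2^{-s}M(s)\log\frac1{M(s)}\Bigr),
$$

with constants independent of $s$ (Theorems 5–7). The positive summable sequence $M$ is defined in Section 2 and does not depend on the numbering.

The quotient of the two limits tends to infinity with $s$. It is $O(s(\log\log s)^2)$ but not $O(s\log\log s)$. Moreover, every recursive bound stays at the order of the *upper* limit for almost all $n$. Thus there are infinitely many $n$ for which much less help is needed, but no algorithm can list infinitely many of them. Allowing a recursively bounded number of mind changes alters none of this.

The same methods give the trade-off for growing overheads (Theorem 10). For example, programs at most $1+\varepsilon$ times as long as the shortest cost $\Theta(n^{1/(1+\varepsilon)})$ help bits for finite identification, and $(\log n)/(1+\varepsilon)\pm O(1)$ bits in the limit.

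Several ideas come from algorithmic information theory. That lower limits of frequencies lead to relativized universal semimeasures was discovered by Muchnik [12]; see also [2]. Our $M$ is a discrete, relativized version of Schmidhuber's [13] universal cumulatively enumerable measure. The convergence test in Corollary 8 resembles Martin-Löf's [11] theorem on complexity oscillations. Finally, Shen [15] used a game against all short programs to obtain an exponential gap, similar to the one in Theorem 10, for the complexity of majorants of total functions.

## 2. Preliminaries

Let $\mathbb N=\{0,1,2,\dots\}$. We write $\mathcal R$ for the set of recursive functions and $\mathcal P^2$ for the set of partial recursive functions of two variables. The cardinality of a set $X$ is $\#X$, and logarithms are to the base 2. The initial segment $(f(0),\dots,f(x-1))$ is denoted by $f[x]$, and $f^m$ is a code of $f[m+1]$. We use the standard closure properties of the arithmetical classes $\Pi_2$ and $\Sigma_3$.

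Numbers are identified with binary words in length-lexicographic order, so that $i$ has *length* $|i|=\lfloor\log(i+1)\rfloor$. The set of the $2^a$ numbers of length $a$ is denoted by $I_a$.

A numbering $\varphi\in\mathcal P^2$ is a *Kolmogorov numbering* if for every $\psi\in\mathcal P^2$ there is a $t\in\mathcal R$ with $\varphi_{t(i)}=\psi_i$ and $|t(i)|\le|i|+O(1)$ (cf. Schnorr [14]). Throughout, $\varphi$ is an arbitrary fixed Kolmogorov numbering.

For $f\in\mathcal R$ let $\min_\varphi f$ be its least program, and let $\kappa(f)=|\min_\varphi f|$. Put $\mathcal R_n=\mathcal R\cap\{\varphi_0,\dots,\varphi_n\}$. Then $\kappa(f)<|n|$ implies $f\in\mathcal R_n$, which in turn implies $\kappa(f)\le|n|$.

**Definition 1.** A *slack* is a nondecreasing function $s\in\mathcal R$. A program $p$ is *$s$-short* for $f$ if $\varphi_p=f$ and $|p|\le\kappa(f)+s(\kappa(f))$. Numbers $s\in\mathbb N$ are regarded as constant slacks.

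A sequence *converges finitely* if it has two equal consecutive terms and is constant from the first such pair on. The next definition adapts Definition 4 of [7].

**Definition 2.** Let $S\in\mathcal P^2$ be a strategy and $s$ a slack. A word $w$ is *good for $n$* if, for every $f\in\mathcal R_n$, all values $S(f^m,w)$, $m\in\mathbb N$, are defined and converge finitely to an $s$-short program for $f$. If only convergence is required, $w$ is *good for $n$ in the limit*.

To specify a finitely converging strategy, it suffices to give a procedure that reads finitely many values of $f$ and halts with a program. While waiting for this procedure, the strategy outputs $m$ on input $f^m$.

Let $S_0,S_1,\dots$ be an effective list of all strategies, and put $U(f^m,1^e0w)=S_e(f^m,w)$.

**Definition 3.** For the strategy $U$ and the slack $s$, let $A_s(n)$ be the least length of a word that is good for $n$. Let $B_s(n)$ be the least length of a word that is good for $n$ in the limit.

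No strategy improves on $A_s$ or $B_s$ by more than an additive constant. So, up to such a constant, the functions $d$ admitted in [7] are precisely the recursive upper bounds of these quantities. Since minimal programs can be finitely identified with $n+1$ help bits [7, Theorem 4], we have $B_s(n)\le A_s(n)\le n+O(1)$.

We put
$$\rho_s(n)=\max\{a\mid a+s(a)\le|n|\},$$
where $\max\emptyset=0$. For a constant slack $s\le|n|$ this equals $|n|-s$.

**Definition 4.** A *$\Sigma_3$-distribution function* is a nondecreasing $G\colon\mathbb N\to[0,1]$ such that $\{(u,r)\in\mathbb N\times\mathbb Q\mid r<G(u)\}$ is $\Sigma_3$. We put $G(-1)=0$ and $\Delta G(u)=G(u)-G(u-1)$.

Let $Y_0,Y_1,\dots$ be the standard list of the $\Sigma_3$ subsets of $\mathbb N\times\mathbb Q$. The functions
$$G_j(u)=\sup\bigl(\{0\}\cup\{r\le1\mid (u',r)\in Y_j\text{ for some }u'\le u\}\bigr)$$
form a uniform list of all $\Sigma_3$-distribution functions. Hence $G_*=\sum_j2^{-j-2}G_j$ is one as well. We define $M=\Delta G_*$. It has the following properties.

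* **(M1)** $\Delta G(u)=O(M(u))$ for every $\Sigma_3$-distribution function $G$.
* **(M2)** $M(u)>0$ for all $u$, and $\sum_uM(u)\le1/2$.
* **(M3)** $M(u+1)=\Theta(M(u))$.

The first two are immediate. For the third, apply (M1) to $u\mapsto G_*(u+1)$ and to $u\mapsto G_*(u-1)$.

Finally, let $\Lambda(x)=x\log(4/x)$ on $[0,1]$, with $\Lambda(0)=0$. This function is continuous, increasing and concave. Therefore $x\le Cy$ implies $\Lambda(x)\le C\Lambda(y)$ whenever $C\ge1$. For $0<x\le1/2$ we have $\Lambda(x)/3\le x\log(1/x)\le\Lambda(x)$.

## 3. Results

We begin with a tool that turns an upper bound on $\kappa(f)$ into a program of about that length. It serves the same purpose as the constructions in [5]. Supplying the cardinality of an enumerable set in order to recognize the end of its enumeration goes back to [1].

Let $\sigma_p$ be the longest, possibly infinite, sequence $\varphi_p(0),\varphi_p(1),\dots$ all of whose terms are defined. Let $T_k$ be the tree of all finite initial segments of the $\sigma_p$ with $|p|\le k$. Uniformly in $k$, list $T_k$ without repetitions so that every node comes after its parent.

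We divide the nodes into *threads*. The root starts the first thread. A later node is appended to the thread of its parent if it is the first listed child of that parent. Otherwise it starts a new thread.

At every moment the last nodes of the threads are the leaves of the part listed so far. They are pairwise incomparable, so the number $\nu(k)$ of threads is less than $2^{k+1}$.

The union of a thread is a partial recursive function. Assign to the $j$th thread of $T_k$ the $j$th index of length $k+1$, and translate the resulting numbering into $\varphi$. This yields a constant $c_0$ and a partial recursive function $\operatorname{thr}$ with the following property. For $\tau\in T_k$, the program $\operatorname{thr}(k,\tau)$ computes the union of the thread containing $\tau$, depends only on $k$ and that thread, and has length at most $k+c_0$.

**Lemma 1.** *From $k$ and $\nu(k)$ one can compute a number $x$ such that the following holds for every $f\in\mathcal R$ with $\kappa(f)\le k$.*

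1. *Every node of $T_k$ extending $f[x]$ is an initial segment of $f$.*
2. *If $\kappa(f)\le a\le k$, then $\operatorname{thr}(a,f[y])$ is the same program for all $y\ge x$, and it computes $f$.*

*Proof.* List $T_k$ until $\nu(k)$ threads have been started, and let $x$ be the greatest length of a node listed so far. The second child of any node starts a thread. Hence no node of length at least $x$ has two children. Since all initial segments of $f$ lie in $T_k$, Assertion (1) follows.

If $\kappa(f)\le a\le k$ and $y\ge x$, then $f[y+1]$ is the only child of $f[y]$ in $T_a\subseteq T_k$. Thus both lie on the same thread of $T_a$, which proves (2). ∎

This gives a first upper bound.

**Theorem 2.** *There is a constant $C$ such that $A_s(n)\le C\cdot2^{\rho_s(n)}+|n|$ for all slacks $s$ and all $n$.*

*Proof.* Put $k=|n|$, $\rho=\rho_s(n)$ and $b=\min\{k+1,\rho+c_0+1\}$. The help-word states, for each program of length less than $b$, whether it is total. These bits are doubled and followed by $01$, and then by $\nu(k)$ written with exactly $k+1$ bits. The total length is $2^{b+1}+k+1$.

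The strategy recovers $b$ and $k$ and computes the number $x$ of Lemma 1. Let $f\in\mathcal R_n$ be the target. If some total program of length less than $b$ agrees with $f[x]$, the strategy outputs the least one. By Lemma 1 this is $\min_\varphi f$.

Otherwise $b\le\kappa(f)\le k$, and so $b=\rho+c_0+1$. The strategy outputs $\operatorname{thr}(k,f[x])$. This program computes $f$, and its length is at most
$$k+c_0<\rho+1+s(\rho+1)+c_0\le b+s(b)\le\kappa(f)+s(\kappa(f)).$$
∎

For lower bounds we need functions whose complexities are prescribed up to an additive constant. The prescription will depend on how $U$ behaves on these very functions, and the next lemma permits such self-reference.

An *$a$-state* is a tuple $F=(f_i)_{i\in I_a}$ of total functions such that $f_i(0)=i$ and almost all values of each $f_i$ are zero. States are treated as finite objects.

**Lemma 3.** *Let $L\in\mathcal R$. For every $a$, every $i\in I_a$ and every $a$-state $F$, let $\gamma(i,F)$ be a number with $a\le\gamma(i,F)\le L(a)$. Assume that the relation $\gamma(i,F)\le v$ is $\Pi_2$. Then there are a constant $c\ge1$ and, for every $a$, an $a$-state $F_a=(f_i)_{i\in I_a}$ such that*
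$$\gamma(i,F_a)\le\kappa(f_i)\le\gamma(i,F_a)+c\qquad\text{for all }i\in I_a .$$

*Proof.* Choose a recursive relation $Q$ such that $\gamma(i,F)\le v$ if and only if $Q(i,F,v,t)$ holds for infinitely many $t$. We describe a construction for each $a$, and dovetail these constructions.

The construction maintains three kinds of objects.

* A current $a$-state $F=(f_i)$. Initially $f_i=(i,0,0,\dots)$.
* Markers $x(i,v)$ for $i\in I_a$ and $0\le v\le L(a)$. Initially all equal 1.
* For $i\in I_a$ and $a\le v\le L(a)$, a current *$v$-copy* of $f_i$. This is a partial function under enumeration, which is kept equal to $f_i[x(i,v)]$.

Stage $t$ consists of two steps.

**(A)** For each pair $(i,v)$ satisfying $Q(i,F,v,t)$, add 1 to all markers $x(i,v')$ with $v'\ge v$, and extend the copies accordingly.

**(B)** Consider in turn all $i\in I_a$ and all $p$ with $|p|\le L(a)$. Put $y=x(i,|p|)$. If $\varphi_p(0),\dots,\varphi_p(y)$ converge within $t$ steps to the current values $f_i(0),\dots,f_i(y)$, then $p$ *acts*. That is, we add 1 to $f_i(y)$, abandon the $v$-copies of $f_i$ with $v>|p|$, and start new ones.

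The markers are always nondecreasing in $v$. So in Step (B) the $v$-copies with $v\le|p|$ are not yet defined at $y$, and they remain correct.

Every program $p$ acts at most once in all constructions together. Indeed, the value $f_i(0)=i$ never changes, so $\varphi_p(0)$ determines $i$ and $a$. After $p$ has acted at $y$, we have $\varphi_p(y)<f_i(y)$ and $y\le x(i,|p|)$ forever, because neither values nor markers decrease. In particular, the current $a$-state changes only finitely often. Let $F_a$ be its final value.

Fix $v$. Over all $a$, fewer than $2^{v+1}$ $v$-copies are created initially. Fewer than $2^v$ are created later, since each of these is due to a different program of length less than $v$. So we can assign indices of length $v+2$ to the $v$-copies in the order of their creation. Translating this numbering into $\varphi$, we obtain a constant $c\ge 1$ such that, for all $v$, every $v$-copy has a program of length at most $v+c$.

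Now let $v=\gamma(i,F_a)$. The marker $x(i,v)$ tends to infinity, so the last $v$-copy of $f_i$ equals $f_i$. Thus $\kappa(f_i)\le v+c$.

For $v'<v$ the marker $x(i,v')$ is eventually constant. A program of length $v'$ for $f_i$ would therefore act after the state has become final, which is impossible. Thus $\kappa(f_i)\ge v$. ∎

Next we hide a set of functions of high complexity among functions of low complexity. A strategy producing short programs must tell the two kinds apart.

**Lemma 4.** *Suppose that from $a\ge1$ one can compute a list $V_a$ of at most $a$ numbers, all at least $a$. Let $h(a,z)\in V_a$ be given for $1\le z\le2^{a-1}$, and assume that the relation $h(a,z)\le v$ is $\Pi_2$. Then there is a constant $c\ge1$ with the following property. If $h(a,\cdot)$ has the constant value $v$ on an interval of $q\ge1$ integers, if $s$ is a slack with $a+c+s(a+c)<v$, and if $|n|>v+c$, then*
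$$A_s(n)\ge\frac q2\log\frac{2^a}{q}-3a .$$

*Proof.* Let $F=(f_i)$ be an $a$-state and $w$ a word. Let $X(F,w,v)$ be the set of all $i\in I_a$ such that the successive computation of $U(f_i^0,w),U(f_i^1,w),\dots$ reaches two equal consecutive values, and the first such value has length at least $v$. This finite set is computable from $F,w,v$ with oracle $\emptyset'$.

Put $Z=\{1,\dots,2^{a-1}\}$ and $D(q)=\frac q2\log(2^a/q)$. Call a bijection $\pi\colon\{1,\dots,2^a\}\to I_a$ *hard for $F$* if, for all $v\in V_a$, all nonempty intervals $J\subseteq Z$ and all words $w$, the inclusions
$$\pi(J)\subseteq X(F,w,v)\subseteq\pi(Z)\tag{1}$$
imply $|w|\ge D(\#J)-3a$.

We show that a hard bijection exists. Choose $\pi$ uniformly at random. Fix $v$, $J$ and $w$, and write $X=X(F,w,v)$, $q=\#J$ and $\eta=q/2^a$.

* If $\#X\le2^a\sqrt\eta$, the first inclusion in (1) has probability at most $(\#X/2^a)^q\le\eta^{q/2}=2^{-D(q)}$.
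* Otherwise $\#X>q/\sqrt\eta\ge q\log(1/\sqrt\eta)=D(q)$, and the second inclusion has probability at most $2^{-\#X}\le2^{-D(q)}$.

There are fewer than $2^{D(q)-3a+1}$ words of length less than $D(q)-3a$. There are at most $2^{2a-2}$ intervals and at most $a$ values of $v$. Hence $\pi$ fails to be hard with probability at most $a\,2^{-a-1}<1$.

Only a computable finite set of words can violate hardness. Therefore the first hard bijection $\pi_F$ is computable from $F$ with oracle $\emptyset'$. Define
$$\gamma(\pi_F(z),F)=\begin{cases}h(a,z),&z\in Z,\\ a,&z\notin Z,\end{cases}$$
and put $\gamma=0$ for $a=0$. Then $\gamma$ is recursively bounded in $a$, and the relation $\gamma(i,F)\le v$ is $\Pi_2$. Let $c$ and $F_a=(f_i)$ be given by Lemma 3, and write $\pi=\pi_{F_a}$.

Let $J$ be the interval in the statement, and let $w$ be good for $n$. If $i\in\pi(J)$, then $v\le\kappa(f_i)\le v+c<|n|$. So $f_i$ is identified, necessarily by a program of length at least $v$.

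If $i\notin\pi(Z)$, then $\kappa(f_i)\le a+c<|n|$. So $f_i$ is identified by a program of length at most $a+c+s(a+c)<v$.

Thus (1) holds for $F=F_a$, and hardness gives the bound. ∎

We can now determine the upper rate and show that recursive bounds cannot get below its order.

**Theorem 5.** *There is a constant $C$ such that the following holds for every $s\in\mathbb N$.*

1. *$A_s(n)\le C\,2^{-s}n$ for almost all $n$.*
2. *Every infinite recursively enumerable set contains infinitely many $n$ with $A_s(n)\ge2^{-s}n/C$.*
3. *If $d\in\mathcal R$ and $A_s(n)\le d(n)+O(1)$, then $\liminf_n d(n)/n\ge2^{-s}/C$.*

*In particular, $\limsup_nA_s(n)/n=\Theta(2^{-s})$.*

*Proof.* Assertion (1) follows from Theorem 2.

For (2), let $W_0,W_1,\dots$ be the recursively enumerable sets. We define a function $\beta$ with oracle $\emptyset'$. At step $a\ge1$, look for the least code $\langle j,u,y\rangle\le a$ that has not yet been served and satisfies $1\le u\le a$ and $a\in W_j$. If there is one, serve it and put $\beta(a)=u$. Otherwise put $\beta(a)=1$.

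If $W_j$ is infinite and $u\ge1$, then every code $\langle j,u,y\rangle$ is eventually served. So $\beta(a)=u$ for infinitely many $a\in W_j$.

Apply Lemma 4 with $V_a=\{a+1,\dots,2a\}$ and $h(a,z)=a+\beta(a)$. The resulting constant $c$ does not depend on $s$.

Let $N$ be an infinite recursively enumerable set. The positive numbers of the form $|n|-s-2c-2$ with $n\in N$ also form such a set. Hence there are infinitely many $n\in N$ for which $a=|n|-s-2c-2$ satisfies $\beta(a)=s+c+1$. For these $n$, Lemma 4 applies with $v=a+s+c+1$ and $q=2^{a-1}$. Since $n<2^{a+s+2c+3}$, all sufficiently large such $n$ satisfy
$$A_s(n)\ge2^{a-2}-3a\ge2^{a-3}>2^{-s-2c-6}\,n .$$

For (3), let $\delta<2^{-s}/C$ be rational. The set $\{n\mid d(n)\le\delta n\}$ is recursive, so by (2) it is finite. ∎

Theorem 5 suggests that the strategy of Theorem 2 is optimal. For infinitely many $n$, however, it is wasteful. A nontotal program can mislead a strategy by making the target look simpler than it is, but the size of this error depends on the program alone. Consequently, only for few values of $s$ can a large proportion of the programs be misleading.

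**Theorem 6.** *There is a constant $C$ such that, for all $s\in\mathbb N$,*
$$\liminf_{n\to\infty}\frac{A_s(n)}n\le C\,2^{-s}\Lambda(M(s)).$$

*Proof.* For every program $p$ let
$$\lambda(p)=\min\{\kappa(f)\mid f\in\mathcal R\text{ extends }\sigma_p\}.$$
The inequality $\lambda(p)\le v$ says that one of the finitely many programs of length at most $v$ is total and extends $\sigma_p$. This is a $\Pi_2$ relation. For $b,u\ge1$ put
$$E(b,u)=\{p\mid |p|+u<\lambda(p)\le b+u\},\qquad \eta(b,u)=\frac{\#E(b,u)}{2^{b+1}} .$$
All members of $E(b,u)$ are nontotal and have length less than $b$.

*Claim 1. If $s=u+c_0$ and $|n|=b+u$, then $A_s(n)\le2^{b+1}\Lambda(\eta(b,u))+O(|n|)$.*

Let $k=|n|$ and $E=E(b,u)$, and let $x$ be as in Lemma 1. Let $P$ be the set of programs of length at most $k$ that are defined on $0,\dots,x-1$.

The help-word gives $b$, $u$, $\nu(k)$, $\#P$ and $\#E$ in self-delimiting form, using $O(k)$ bits. It then gives the rank of $E$ among all sets of $\#E$ programs of length less than $b$. If $E\ne\emptyset$, the rank needs, up to rounding, at most
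$$\log\binom{2^b}{\#E}\le\#E\cdot\log\frac{3\cdot2^b}{\#E}\le2^{b+1}\Lambda(\eta(b,u))$$
bits.

From the help-word the strategy computes $x$, $P$ and $E$. Given $f\in\mathcal R_n$, it finds the set $P_f$ of all $p\in P$ that agree with $f[x]$.

Let $p\in P_f$. By Lemma 1, the function $f$ extends $\sigma_p$, and it is the only total extension of $\sigma_p$ having a program of length at most $k$. Hence
$$\lambda(p)=\kappa(f)\qquad\text{for all }p\in P_f .$$

The set $P_f\setminus E$ contains $\min_\varphi f$. Let $p$ be its least element, so that $|p|\le\kappa(f)$. Since $\lambda(p)=\kappa(f)\le b+u$ and $p\notin E$, we also have $\kappa(f)\le|p|+u$.

The strategy puts $a=\min\{k,|p|+u\}$ and outputs $\operatorname{thr}(a,f[x])$. By Lemma 1 this is a program for $f$. Its length is at most $|p|+u+c_0\le\kappa(f)+s$. This proves Claim 1.

*Claim 2. There is a constant $C'$ such that $\liminf_b\eta(b,u)\le C'M(u)$ for all $u\ge1$.*

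For $u\ge0$ define
$$H_b(u)=2^{-b-1}\cdot\#\{(p,t)\mid 1\le t\le b-|p|,\ \ \lambda(p)\le|p|+u+t\}.$$
Since $\sum_{a<b}(b-a)2^a<2^{b+1}$, the function $H_b$ takes values in $[0,1]$. It is nondecreasing. The relation $H_b(u)\ge r$, for rational $r$, is $\Pi_2$, because it is a finite positive combination of $\Pi_2$ conditions.

For $u\ge1$, a pair $(p,t)$ is counted in $H_b(u)$ but not in $H_b(u-1)$ exactly if $t=\lambda(p)-|p|-u$ and $1\le t\le b-|p|$. Such a $t$ exists if and only if $p\in E(b,u)$. Therefore
$$H_b(u)-H_b(u-1)=\eta(b,u).\tag{2}$$

Let $H(u)=\liminf_bH_b(u)$. Then
$$r<H(u)\iff(\exists r'\in\mathbb Q)(\exists b_0)\,\bigl[r'>r\ \text{ and }\ (\forall b\ge b_0)\ H_b(u)\ge r'\bigr].$$
Thus $H$ is a $\Sigma_3$-distribution function. By (2), we have $H(u)\ge H(u-1)+\liminf_b\eta(b,u)$. Claim 2 now follows from (M1).

To finish, let $s>c_0$ and $u=s-c_0$, and let $n$ run through the numbers $2^{b+u}-1$. The two claims, the properties of $\Lambda$ and (M3) give
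$$\liminf_n\frac{A_s(n)}n\le2^{1-u}\Lambda\bigl(\liminf_b\eta(b,u)\bigr)=O\bigl(2^{-s}\Lambda(M(s))\bigr).$$
The finitely many $s\le c_0$ are covered by enlarging $C$, since $A_s(n)\le n+O(1)$ and $M(s)>0$. ∎

The semimeasure $M$ entered this proof through a count of quantifiers, and $\Lambda$ through a count of subsets. Both are nevertheless of the right order.

**Theorem 7.** *There is a constant $C$ such that, for all $s\in\mathbb N$,*
$$\liminf_{n\to\infty}\frac{A_s(n)}n\ge\frac1C\,2^{-s}\Lambda(M(s)).$$

*Proof.* Choose a $\Pi_2$ relation $R$ such that $r<G_*(u)$ if and only if $(\exists y)R(u,r,y)$. Fix an effective list of all triples in $\mathbb N\times\mathbb Q\times\mathbb N$. Let $G^a(u)$ be the maximum of 0 and all $r$ such that some triple $(u',r,y)$ among the first $a$ satisfies $u'\le u$ and $R(u',r,y)$.

Then $G^a$ is nondecreasing, $G^a(u)\le1/2$, and $\lim_aG^a(u)=G_*(u)$. Moreover, the relation $z\le2^aG^a(u)$ is $\Pi_2$. Put $V_a=\{a+1,\dots,2a\}$ and
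$$h(a,z)=a+\min\{u\ge1\mid u=a\ \text{ or }\ z\le2^aG^a(u)\}.$$
The relation $h(a,z)\le v$ is $\Pi_2$. Let $c$ be the constant of Lemma 4.

Fix $s$ and put $u=s+c+1$. For $a>u$ we have $h(a,z)=a+u$ precisely if
$$2^aG^a(u-1)<z\le2^aG^a(u).$$
These $z$ form an interval of $(M(u)+o(1))\,2^a$ integers as $a\to\infty$.

For *every* sufficiently large $n$ we may therefore apply Lemma 4 with $a=|n|-s-2c-2$ and $v=a+u$. We obtain
$$A_s(n)\ge2^{a-1}\Bigl(M(u)\log\frac1{M(u)}-o(1)\Bigr).$$
Since $n<2^{a+s+2c+3}$, the lower limit of $A_s(n)/n$ is at least $2^{-s-2c-4}\Lambda(M(u))/3$. The difference $u-s$ does not depend on $s$, so (M3) completes the proof. ∎

This answers the question raised in the Introduction. Let
$$\omega(s)=\frac{\limsup_nA_s(n)/n}{\liminf_nA_s(n)/n}.$$

**Corollary 8.**

1. *$\omega(s)=\Theta(1/\Lambda(M(s)))$, and $\omega(s)\to\infty$. In particular, $A_s(n)/n$ diverges for all sufficiently large $s$.*
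2. *If $d\in\mathcal R$ and $A_s(n)\le d(n)+O(1)$, then $\limsup_nd(n)/A_s(n)=\Omega(\omega(s))$, with a constant independent of $d$ and $s$.*
3. *Let $(\varepsilon_s)$ be a recursive sequence of rationals in $(0,1/2]$. Then*
$$\liminf_n\frac{A_s(n)}n=\Omega\Bigl(2^{-s}\varepsilon_s\log\frac1{\varepsilon_s}\Bigr)\quad\text{if and only if}\quad\sum_s\varepsilon_s<\infty .$$
4. *$\omega(s)=O(s(\log\log s)^2)$, but $\omega(s)$ is not $O(s\log\log s)$.*

*Proof.* Assertions (1) and (2) follow from Theorems 5–7, because $M(s)\to0$.

The left-hand condition in (3) is equivalent to $\Lambda(\varepsilon_s)=O(\Lambda(M(s)))$. If $\sum_s\varepsilon_s$ converges, a positive rational multiple of its partial sums is a $\Sigma_3$-distribution function. Then $\varepsilon_s=O(M(s))$ by (M1), and the condition holds.

Conversely, if $\varepsilon_s=tM(s)$ with $t\ge1$, then
$$\frac{\Lambda(\varepsilon_s)}{\Lambda(M(s))}=\frac{t\log(4/\varepsilon_s)}{\log(4/\varepsilon_s)+\log t}\ge\frac t{1+\log t}.$$
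So the condition forces $\varepsilon_s=O(M(s))$, and the series converges by (M2).

For (4), apply (3) to sequences of order $1/(s\log s\,(\log\log s)^j)$ with $j=2$ and $j=1$. ∎

The oscillation persists if the strategy may revise its answer.

**Corollary 9.** *Let $\mu\in\mathcal R$ be positive. In the definition of $A_s(n)$, replace finite convergence by convergence with at most $\mu(n)$ mind changes. Then Theorems 5–7 and Corollary 8 remain true, with constants that may depend on $\mu$.*

*Proof.* If the strategies of Theorems 2 and 6 output 0 while waiting, they make at most one mind change. This gives the upper bounds.

For the lower bounds, redefine the set $X(F,w,v)$ in Lemma 4. Consider the sequence $U(f_i^0,w),U(f_i^1,w),\dots$, cut off before its first undefined term. Let $i\in X(F,w,v)$ if this sequence is nonempty, changes its value at most $\max\{\mu(n)\mid n<2^{3a}\}$ times, and has a final value of length at least $v$.

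This is again decidable with oracle $\emptyset'$. The proof of Lemma 4 then yields its conclusion for all $n<2^{3a}$. That covers the applications in Theorems 5 and 7, where $|n|-a$ is fixed and $a\to\infty$. ∎

We finally turn to arbitrary slacks, and to learning in the limit without a bound on mind changes.

**Theorem 10.** *For every slack $s$,*
$$A_s(n)=\Theta\bigl(2^{\rho_s(n)}+\log n\bigr)\qquad\text{and}\qquad B_s(n)=\rho_s(n)\pm O(1),$$
*where the constants may depend on $s$.*

*Proof.* Write $\rho=\rho_s(n)$, and note that $\rho\to\infty$ as $n\to\infty$. Put $v(a,e)=a+e+s(a+e)+1$. For all $a,c\in\mathbb N$,
$$a\le\rho-2c-2\quad\text{implies}\quad v(a,c)+c<\rho+s(\rho)\le|n| .\tag{3}$$

*Finite identification.* The upper bound is Theorem 2.

For the lower bound put $h(a,1)=a$. For $1\le e<a$ and $2^{a-1-e}<z\le2^{a-e}$ put $h(a,z)=v(a,e)$. Let $V_a$ be the range of $h(a,\cdot)$, and let $c$ be the constant of Lemma 4. For large $n$ take $a=\rho-2c-2$ and the interval belonging to $e=c$. By (3) the lemma applies, and it gives
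$$A_s(n)\ge2^{a-2-c}-3a=\Omega(2^\rho).$$

The term $\log n$ comes from a diagonalization like that in [7, Theorem 6]. Let $g$ be the zero function. Given $w$, search for the least $m$ with $U(g^m,w)=U(g^{m+1},w)$. Put $g_w(y)=1$ if the search ends within $y$ steps and $m+1<y$, and put $g_w(y)=0$ otherwise. Then $g_w\in\mathcal R$ and $\kappa(g_w)\le|w|+O(1)$.

If $U$ finitely identifies $g$ with help-word $w$, then $g_w\ne g$, but $U$ commits itself to the same program on both functions. So no word $w$ serves both $g$ and $g_w$. Hence $A_s(n)\ge|n|-O(1)$.

*Upper bound in the limit.* We combine Lemma 1 with the counting argument of [7, Theorem 3]. Let $b=\rho+c_0+1$. The help-word is the number $N$ of total programs of length less than $b$, written with exactly $b$ bits. From its length the strategy computes $k=\rho+1+s(\rho+1)$, which exceeds $|n|$.

On input $f^m$ the strategy waits until $N$ programs of length less than $b$ have converged on $0,\dots,m$. It outputs the least of them that agrees with $f[m+1]$. If there is none, it outputs $\operatorname{thr}(k,f[m+1])$.

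For large $m$, the $N$ programs found are exactly the total ones. So the strategy converges to $\min_\varphi f$ if $\kappa(f)<b$. Otherwise, by Lemma 1, it converges to a program for $f$ of length at most $k+c_0\le b+s(b)\le\kappa(f)+s(\kappa(f))$.

*Lower bound in the limit.* Let $F=(f_i)$ be an $a$-state. If $i\in I_a$ is the word $1^e0w$, put $\gamma(i,F)=a$ provided that, for infinitely many $m$, the value $U(f_i^m,w)$ is defined and has length at least $v(a,e)$. Otherwise put $\gamma(i,F)=v(a,e)$. For $i=1^a$ put $\gamma(i,F)=a$. Lemma 3 applies and yields a constant $c$ and states $F_a$.

Suppose that $w$ is good for $n$ in the limit and that $|w|\le\rho-3c-3$. Let $i=1^c0w$ and $a=|i|$, and let $f_i$ be the corresponding member of $F_a$. By (3) we have $f_i\in\mathcal R_n$. So $U(f_i^m,w)$ converges to an $s$-short program $p$ for $f_i$.

* If $|p|\ge v(a,c)$, then $\gamma(i,F_a)=a$. Hence $|p|\le a+c+s(a+c)<v(a,c)$.
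* If $|p|<v(a,c)$, then $\gamma(i,F_a)=v(a,c)$. Hence $|p|\ge\kappa(f_i)\ge v(a,c)$.

Both cases are contradictory. Thus $B_s(n)>\rho-3c-3$. ∎

Minimal programs are 0-short. The case $s=0$ therefore shows that the bounds $2\log n$ and $n+1$ of [7] have the optimal order of growth in every Kolmogorov numbering.

## 4. Conclusions

We have determined, up to constant factors, how much help is needed to finitely identify programs within $s$ bits of the shortest. Measured by recursive bounds, the answer is $\Theta(2^{-s}n)$. For large $s$ the true amount has no linear growth rate: infinitely often it is smaller by a factor of order $1/(M(s)\log(1/M(s)))$, and this factor is exact. So requiring the bound on the help-words to be recursive is a real restriction, even when the amount of nonconstructivity is linear.

Theorem 10 describes the passage from minimal programs to much longer ones. For finite identification, an overhead of $\log\kappa(f)$ bits costs $\Theta(n/\log n)$ help bits, and an overhead of $\kappa(f)$ bits costs $\Theta(\sqrt n)$. Logarithmic help suffices only if exponentially longer programs are accepted.

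Our argument proves divergence only for $s$ beyond a threshold depending on $\varphi$. We do not know whether some Kolmogorov numbering makes $A_0(n)/n$ converge.
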